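\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assp}{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\hf}{\hat f}
\newcommand{\hD}{\hat\Delta}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\dlin}{\delta^{\mathrm{lin}}}
\newcommand{\dgen}{\delta^{\mathrm{gen}}}
\allowdisplaybreaks

\begin{document}

\title{On the Price of Temporary Affirmative Action:\\ A Minimax Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Myopic firms that learn only from past hires can underestimate a minority for a long time, and temporary subsidies have been proposed as the cure. We determine how long such a program must last and how much it must spend. In a bandit model of hiring with bounded skills, bounded applicant pools and arbitrary populations, we characterize worst-case regret as a function of budget and duration, up to logarithmic factors. In linear models of fixed dimension, a variant of the hybrid mechanism of Komiyama and Noda is optimal, and the shortest sufficient program needs the same order of budget as a permanent one. In general skill models with Bayesian or least-squares firms, a voucher lottery attains the optimal rate, and ending the program early can raise the necessary budget by a polynomial factor. If every group sends a fixed number of applicants, at least two, to each firm, then two-person shortlists attain the optimal rate with no subsidy.
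\end{abstract}

\section{Introduction}

\emph{Statistical discrimination} can be a problem of missing data. Employers learn about the workers they hire, so a pessimistic estimate about some kind of worker suppresses the evidence that would correct it. \citet{KN} formalized this idea in a contextual bandit model with short-lived firms, and recommended \emph{temporary} affirmative action. For two symmetric groups with normal characteristics and linear skills, their hybrid mechanism has $\tilde O(\sqrt N)$ regret over $N$ hires and spends $\tilde O(1)$. They left its performance in other environments open.

A government rarely knows that groups are symmetric, that characteristics are normal, or even which workers are being underestimated. It must nevertheless choose a budget and an expiry date. This paper determines what can be guaranteed for every such choice.

We let applicant populations be arbitrary and assume that expected skills are bounded. Firms predict skills from past hires, and a number $D$ measures the complexity of their model. The government may spend $B$ in expectation and must stop after round $T$. The organization of the market affects the rates through one number, $\kappa$. For each group, take the size of the smallest applicant pool that can consist of that group alone; $\kappa$ is the largest of these sizes. Thus $\kappa=K$ when each firm draws $K$ applicants at random from one population, and $\kappa=\infty$ when every pool contains several groups, as in \citet{KN}. Write $\alpha=1/\kappa$ and
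\begin{equation}\label{eq:psi}
\Psi_D(\delta)=N\Big(\frac DN\Big)^{\alpha}\min\{1,\delta\}^{1-2\alpha},
\qquad
\Lambda=\Big(\frac NT\Big)^{\alpha/(1-\alpha)} .
\end{equation}

Our main results are matching upper and lower bounds on worst-case regret for every $B$ and $T$. For a given market and up to logarithmic factors, the best guarantee is $\Psi_D(\dlin_D)$ in linear models of fixed dimension, and $\Psi_D(\dgen_D)$ in general models with $D$ between order $\log N$ and $N$, where
\begin{equation}\label{eq:deltas}
\dlin_D=\max\Big\{\sqrt{\frac{\Lambda D}{T}},\ \frac DB\Big\},
\qquad
\dgen_D=\max\Big\{\sqrt{\frac{\Lambda D}{T}},\ \frac{\Lambda D}{B}\Big\}.
\end{equation}
The lower bounds hold for all adaptive and randomized subsidy rules.

The linear rate is attained by a variant of the hybrid mechanism, with no symmetry or diversity assumption. Here money and time are separate requirements. Once a program is long enough for a given target, making it permanent saves nothing in order of magnitude. This supports temporary action. However, if $\kappa\ge3$, a budget of $\tilde O(1)$ does not improve the worst-case exponent of laissez-faire, and $\tilde O(\sqrt N)$ regret requires both $B=\tilde\Omega(\sqrt N)$ and $T=\tilde\Omega(N)$.\footnote{There is no conflict with \citet{KN}, whose constants depend on a fixed normal population. Our bounds are uniform over populations, and the worst population depends on $N$, $B$ and $T$.}

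In general models, ending a program early has a price: it divides the effective budget by $\Lambda$. A permanent program can subsidize whoever the market currently ranks last. A temporary program must also collect data on workers who may be ranked last after it expires. For example, suppose that each firm sees four random applicants, and ignore $D$ and logarithms. Laissez-faire has worst-case regret $N^{3/4}$. Reducing it to $N^{5/8}$ takes at least $N^{5/8}$ rounds of subsidy. A program of that length costs $N^{3/8}$, whereas a permanent program costs $N^{1/4}$. The optimal rate is attained by a lottery that gives vouchers to workers with a low probability of being hired.

Finally, we study shortlists, which need no money. Consider pools of fixed composition and interviews that reveal nothing new. If firms must be offered $m\ge2$ finalists, the optimal worst-case regret is $\tilde\Theta(N(D/N)^{1/m})$, provided that every group can fill a shortlist. The rule that attains it sometimes takes all finalists from one group, which the Rooney Rule forbids.

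\section{Related Literature}

\paragraph{Statistical Discrimination}
The theory goes back to \citet{phelps} and \citet{arrow}, and \citet{coate} ask whether affirmative action can be temporary when workers invest in skills. \citet{baekm} study short-term interventions when a firm's ability to evaluate a group depends on its recent hires. Our closest predecessor is \citet{KN}. We take from them the hiring model, the two criteria of regret and budget, and the idea of paying a confidence bonus only while it is large.

\paragraph{Social Learning}
\citet{frazier} characterize the trade-off between payments and rewards in discounted Bayesian bandits. \citet{wang} prove logarithmic bounds on compensation for fixed instances, and \citet{chen} show that bounded payments can suffice when users are heterogeneous. \citet{kannan17} use payments to induce fair choices. \citet{agrawal} use random payments in linear contextual bandits and ask for lower bounds on the payments that low regret requires. \citet{koh} study disclosure in place of payments. We know of no earlier characterization of the joint trade-off among regret, budget and duration.

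\paragraph{Multi-armed Bandit}
Laissez-faire is the greedy algorithm. It performs well in linear models under diversity conditions \citep{kannan18,bastani,oh,kim}, and \citet{slivkins} characterize its asymptotic success for fixed finite reward structures. Our voucher and shortlist rules adapt inverse gap weighting \citep{abe,foster}. The induction in Lemma~\ref{lem:cover} is modeled on that of \citet{simchi}. The new difficulty is that exploration must be paid for or agreed to, and may have to stop early.

\paragraph{Rooney Rule}
\citet{kleinberg} analyze the rule for biased recruiters, and \citet{KN} for unbiased firms that receive a normal signal at the interview. Our shortlists work without such a signal. \citet{baekd} study the related problem of exploring new products through assortments.

\section{Model}

\paragraph{Basic Setting}
There are $N\ge3$ rounds and finitely many groups. Group $g$ has an arbitrary distribution $P_g$ of characteristics $x$, and $x$ includes the group label. A \emph{market} is a distribution over compositions $(k_g)_g$ with $2\le\sum_g k_g\le K$, under which every group sometimes applies. Let $p_0$ be the smallest probability of a composition in its support. In each round, independently, a composition is drawn, and then $k_g$ candidates are drawn independently from each $P_g$. Firm $n$ hires one candidate $\iota(n)$ from this pool.

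Let $\kappa_g$ be the smallest size of a composition in the support that contains only group $g$, with $\kappa_g=\infty$ if there is none. Put $\kappa=\max_g\kappa_g$ and $\alpha=1/\kappa\in[0,1/2]$. Groups describe only how pools are formed. Under random applications there is one group, and demographic attributes are part of $x$.

A hired worker's skill $y=f(x)+\epsilon$ becomes public. The function $f$ is unknown, possibly random, independent of the pools, and takes values in $[-1/2,1/2]$.\footnote{Boundedness excludes the normal populations of \citet{KN} unless they are truncated.} The error is drawn afresh from a mean-zero law that may depend on $x$ and satisfies $\Ex e^{z\epsilon}\le e^{z^2/2}$ for all $z$. Let $\Hist_n$ be the history before round $n$, and let $w_n$ be the conditional law of the characteristics $x_{\iota(n)}$ given $\Hist_n$.

\paragraph{Prediction}
Firm $n$ computes a predictor $\hf_n$ with values in $[-1/2,1/2]$ from past hires. We require only that it fit the kinds of workers who have been hired.

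\begin{assp}[Accuracy on Past Hires]\label{as:acc}
For some $D\ge1$, under every mechanism and for every $n\le N$,
\[
\Ex\sum_{t<n}\int(\hf_n-f)^2\,dw_t\le D .
\]
\end{assp}

Lemma~\ref{lem:acc} verifies this for two standard kinds of firms. \emph{Bayesian firms} use the posterior mean under a correct prior of finite support, and $D$ is of the order of its entropy. \emph{Least-squares firms} refit an arbitrary class containing $f$, and $D$ is of the order of its log covering number.

\paragraph{Mechanism}
The government offers a subsidy $s_i\ge0$ for each candidate, and the firm maximizes $\hf_n(x_i)+s_i$. Ties are broken by independent uniform lottery numbers, which we treat as a coordinate of $x$ that is irrelevant to skill. A mechanism may use the history, the current pool, the populations, the firms' prediction rule and prior, the parameters $N$ and $D$, and independent randomization. It has no private information about $f$.

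\paragraph{Regret, Budget and Duration}
Regret and total subsidy are
\[
\Reg=\sum_{n\le N}\Big(\max_{i\text{ in pool }n}f(x_i)-f(x_{\iota(n)})\Big),
\qquad \Sub=\sum_{n\le N}s_{\iota(n)} .
\]
For $B\in[0,\infty]$ and real $T\in[1,N]$, a \emph{$(B,T)$-mechanism} has $\Ex[\Sub]\le B$ and offers nothing in rounds $n>T$. We use the notation \eqref{eq:psi} and \eqref{eq:deltas}, and put $\ell=\log(6N)$. The symbols $\lesssim$ and $\gtrsim$ hide factors that are polynomial in $K$ and $1/p_0$ and depend on nothing else.

\section{Laissez-Faire}

Our baseline is \emph{laissez-faire}, which offers no subsidy.

\begin{thm}[Regret without Intervention]\label{thm:lf}
Suppose Assumption~\ref{as:acc}. Under laissez-faire, $\Ex[\Reg]\lesssim \ell\,N(D/N)^{\alpha}$.
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{ap:lf}.

\medskip
The reason also explains the function $\Psi_D$. Let $\kappa$ be finite. A set of workers with share $\pi$ of its group fills the whole pool in at least about $N\pi^\kappa$ rounds, and then one of them must be hired. Errors of size $\delta$ are corrected after about $D/\delta^2$ hires. Hence only a share $\pi=(D/(N\delta^2))^\alpha$ can remain misjudged by $\delta$, at a total cost of $N\pi\delta=\Psi_D(\delta)$. Laissez-faire permits errors of size one. The task of a subsidy is to remove the errors larger than some tolerance $\delta$ and to leave the rest to the market. When $\kappa=2$, $\Psi_D$ equals $\sqrt{DN}$ for every $\delta$, and no subsidy is needed.

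\section{The Hybrid Mechanism}

We first consider firms that use ridge regression, as in \citet{KN}.

\begin{assp}[Linear Model]\label{as:lin}
We have $f(x)=\phi(x)'\theta$, where $\phi(x)\in\mathbb R^d$ is known, $\|\phi(x)\|\le1$ and $\|\theta\|\le\sqrt d$. Firm $n$ predicts $\phi(x)'\hat\theta_n$, truncated to $[-1/2,1/2]$, where
\[
V_n=I+\sum_{t<n}\phi(x_{\iota(t)})\phi(x_{\iota(t)})',\qquad
\hat\theta_n=V_n^{-1}\sum_{t<n}\phi(x_{\iota(t)})\,y_{\iota(t)} .
\]
\end{assp}

Group-specific coefficients are included by giving each group its own coordinates. Define
\[
\beta=\sqrt{d\log(1+N)+2\log N}+\sqrt d,\qquad
W_n(x)=\beta\sqrt{\phi(x)'V_n^{-1}\phi(x)},
\]
and $D_d=1+2\beta^2d\log(1+N)=O(d^2\ell^2)$.

\begin{definition}[Hybrid Mechanism]
Let $\delta=\dlin_{D_d}$. If $\delta\ge1$, use laissez-faire. Otherwise, offer $s_i=3W_n(x_i)$ when $n\le T$ and $W_n(x_i)>3\delta$, and offer nothing in all other cases.
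\end{definition}

This differs from the original hybrid mechanism in three ways. The threshold is set by the budget and the duration, there is an expiry date, and the bonus is tripled. The larger bonus makes the data useful to the firms that arrive after expiry.

\begin{thm}[Performance of the Hybrid Mechanism with Arbitrary Populations]\label{thm:hyb}
Suppose Assumption~\ref{as:lin}. For every $B$ and $T$, the hybrid mechanism satisfies $\Sub\le B$ surely, and
\[
\Ex[\Reg]\lesssim \ell\,\Psi_{D_d}(\dlin_{D_d}).
\]
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{ap:hyb}.

\begin{thm}[Lower Bound for Linear Models]\label{thm:linlow}
Fix a market, $1\le d\le N$, $B$ and $T$. There are populations, features and a distribution of $\theta$ satisfying Assumption~\ref{as:lin}, with standard normal errors, such that every $(B,T)$-mechanism has
\[
\Ex[\Reg]\gtrsim\Psi_d(\dlin_d).
\]
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{ap:linlow}.

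\medskip
The two bounds differ by a factor $\tilde O(d)$. For fixed $d$, the hybrid mechanism is therefore optimal up to logarithms at every budget and duration. This answers a worst-case version of the question left open by \citet{KN}. In their market, where $\kappa=\infty$, the optimal regret is $\tilde\Theta(\min\{N,\ N/\sqrt T+N/B\})$. Taking $B=0$ shows that the exponent in Theorem~\ref{thm:lf} is tight in every market.

\section{The Voucher Mechanism}

The hybrid mechanism relies on $W_n$ to identify the workers about whom firms may later be wrong. A general model need not have such a guide. We instead target workers by their chance of finding a job.

Let $\bar P=\sum_g\Ex[k_g]P_g$. Let $a_n(x)$ be the probability that an applicant with characteristics $x$ would be hired in round $n$ without subsidies. Formally, $a_n$ is the density, with respect to $\bar P$, of the law of the unsubsidized hire given $\Hist_n$.

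\begin{definition}[Voucher Mechanism]
Let $\delta=\dgen_D$. If $\delta\ge1$, use laissez-faire. Otherwise, put
\[
q=\frac{p_0}{K}\Big(\frac{\Lambda D}{T\delta^2\ell}\Big)^{1-\alpha}.
\]
In round $n\le T$, a candidate is \emph{eligible} if $a_n(x_i)<q$. Each eligible candidate independently draws a voucher $s_i\in[0,2]$ with
\[
\Pr[s_i>z]=\frac{q\delta}{z+\delta}\qquad(0\le z<2).
\]
No other subsidy is offered.
\end{definition}

A voucher does not depend on the other applicants in the pool. The government needs the populations and the firms' current predictor, but it need not observe rejected candidates or know the form of the firms' model.

\begin{thm}[Performance of the Voucher Mechanism]\label{thm:vou}
Suppose Assumption~\ref{as:acc}. For every $B$ and $T$, the voucher mechanism is a $(B,T)$-mechanism, and
\[
\Ex[\Reg]\lesssim\ell^2\,\Psi_D(\dgen_D).
\]
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{ap:vou}.

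\medskip
For a given tolerance, the bound on the eligible share of each group grows in proportion to $\Lambda$. A shorter program is thus a broader one. The next theorem shows that its extra cost cannot be avoided.

\begin{thm}[The Price of Ending Early]\label{thm:low}
Fix a market, $2\ell\le D\le N$, $B$ and $T$. There are populations, error laws and a finitely supported prior on $f$ with entropy at most $D$ such that, with Bayesian firms, every $(B,T)$-mechanism has
\[
\Ex[\Reg]\gtrsim\ell^{-1}\,\Psi_D(\dgen_D).
\]
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{ap:low}.

\medskip
The proof uses many types of workers who all look slightly below average. A fraction $1/\Lambda$ of these types are special: they are either better than average or much worse. Which types are special is disclosed by a rare outcome that is observed without error, and this usually happens after round $T$. The special types then fall to the bottom of the ranking, where the good ones among them are seldom hired. A temporary program can prevent this only by testing many types in advance. In the same environment, Theorem~\ref{thm:vou} with $T=N$ gives a permanent program that avoids the factor $\Lambda$.

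\section{Shortlists and the Rooney Rule}

In this section there are at least two groups, and every pool has $K_g\ge1$ candidates from group $g$, with $K=\sum_gK_g$. An \emph{$m$-shortlist rule} observes the pool, names at least $m$ finalists, and pays nothing. The firm hires the finalist it ranks highest. Interviews reveal no further signal, and regret is still measured against the whole pool.

Suppose that $m\le\min_gK_g$. Give each position $i$ in the pool a fixed set of $m-1$ other positions in its group, called its \emph{companions}. Let $F_n(x)$ be the probability that firm $n$ ranks a random member of the same group below $x$. Let $\hD_{n,i}=\max_j\hf_n(x_j)-\hf_n(x_i)$.

\begin{definition}[Same-Group Shortlist Rule]
Put $\Gamma=(N/D)^{1-1/m}$. For each candidate $i$ who ranks above all of its companions, name $i$ and its companions as the finalists with probability
\[
p_i=\frac{1}{K\big(1+\Gamma F_n(x_i)^{m-1}\hD_{n,i}\big)} .
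\]
With the remaining probability, name the $m$ highest-ranked candidates.
\end{definition}

\begin{thm}[Optimal Shortlists]\label{thm:short}
Let $2\le m\le K$.
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{as:acc} with $D\le N$, and $m\le\min_gK_g$. The same-group shortlist rule has $\Ex[\Reg]\lesssim\ell\,N(D/N)^{1/m}$.
\item[(b)] For $1\le d\le N$, there is a model satisfying Assumption~\ref{as:lin}, and Assumption~\ref{as:acc} with $D=O(d\ell)$, in which every $m$-shortlist rule has $\Ex[\Reg]\gtrsim N(d/N)^{1/m}$.
\item[(c)] If $m>\min_gK_g$, or if every shortlist must include every group, then (b) holds with the lower bound $\Ex[\Reg]\gtrsim N$.
\end{enumerate}
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{ap:short}.

\medskip
With two finalists, regret is $\tilde O(\sqrt{DN})$. By Lemma~\ref{lem:floor}, even a government that dictates every hire cannot improve this rate in the worst case. With three finalists, the rate is $N^{2/3}$. Part (c) shows that the Rooney Rule has no sublinear guarantee when interviews are uninformative, because an underestimated finalist always faces a rival from another group.

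\section{Conclusion}

We have determined the worst-case value of a hiring subsidy as a function of its budget and its duration. In a linear model of fixed dimension, a program that is long enough loses nothing in order of magnitude by expiring. In general models, early expiry divides the effective budget by $(N/T)^{1/(\kappa-1)}$. The case for temporary affirmative action therefore depends on whether the government can tell in advance whom the market may come to neglect. The formation of pools matters as well. Workers who are underestimated generate data when they compete only with one another, and a shortlist rule can arrange such contests without spending money.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi} Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\bibitem[Abe and Long(1999)]{abe} Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}.
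\bibitem[Agarwal et al.(2012)]{agarwal} Agarwal, A., Dud\'ik, M., Kale, S., Langford, J., and Schapire, R. (2012). Contextual bandit learning with predictable rewards. \emph{AISTATS}.
\bibitem[Agrawal and Tulabandhula(2020)]{agrawal} Agrawal, P. and Tulabandhula, T. (2020). Incentivising exploration and recommendations for contextual bandits with payments. arXiv:2001.07853.
\bibitem[Arrow(1973)]{arrow} Arrow, K. J. (1973). The theory of discrimination. In \emph{Discrimination in Labor Markets}. Princeton University Press.
\bibitem[Baek et al.(2026)]{baekd} Baek, J., Dinev, A., and Lykouris, T. (2026). Optimal exploration of new products under assortment decisions. arXiv:2604.18800.
\bibitem[Baek and Makhdoumi(2023)]{baekm} Baek, J. and Makhdoumi, A. (2023). The feedback loop of statistical discrimination. Working paper.
\bibitem[Bastani et al.(2021)]{bastani} Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67(3).
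\bibitem[Chen et al.(2018)]{chen} Chen, B., Frazier, P., and Kempe, D. (2018). Incentivizing exploration by heterogeneous users. \emph{COLT}.
\bibitem[Coate and Loury(1993)]{coate} Coate, S. and Loury, G. C. (1993). Will affirmative-action policies eliminate negative stereotypes? \emph{American Economic Review}, 83(5).
\bibitem[Foster and Rakhlin(2020)]{foster} Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}.
\bibitem[Frazier et al.(2014)]{frazier} Frazier, P., Kempe, D., Kleinberg, J., and Kleinberg, R. (2014). Incentivizing exploration. \emph{EC}.
\bibitem[Kannan et al.(2017)]{kannan17} Kannan, S., Kearns, M., Morgenstern, J., Pai, M., Roth, A., Vohra, R., and Wu, Z. S. (2017). Fairness incentives for myopic agents. \emph{EC}.
\bibitem[Kannan et al.(2018)]{kannan18} Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}.
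\bibitem[Kim and Oh(2024)]{kim} Kim, S.-J. and Oh, M. (2024). Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. \emph{NeurIPS}.
\bibitem[Kleinberg and Raghavan(2018)]{kleinberg} Kleinberg, J. and Raghavan, M. (2018). Selection problems in the presence of implicit bias. \emph{ITCS}.
\bibitem[Koh and Li(2026)]{koh} Koh, A. and Li, R. (2026). Balanced social learning. arXiv:2610.25814.
\bibitem[Komiyama and Noda(2020)]{KN} Komiyama, J. and Noda, S. (2020). On statistical discrimination as a failure of social learning: A multi-armed bandit approach. arXiv:2010.01079.
\bibitem[Oh et al.(2021)]{oh} Oh, M., Iyengar, G., and Zeevi, A. (2021). Sparsity-agnostic lasso bandit. \emph{ICML}.
\bibitem[Phelps(1972)]{phelps} Phelps, E. S. (1972). The statistical theory of racism and sexism. \emph{American Economic Review}, 62(4).
\bibitem[Russo and Van Roy(2016)]{russo} Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17.
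\bibitem[Simchi-Levi and Xu(2022)]{simchi} Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 47(3).
\bibitem[Slivkins et al.(2025)]{slivkins} Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.
\end{thebibliography}

\appendix

\section{Lemmas}

\subsection{Prediction}

The first lemma collects standard facts. The arguments for (a) and (b) follow \citet{russo} and \citet{agarwal}.

\begin{lem}[Accuracy of Standard Predictors]\label{lem:acc}
The expectation in Assumption~\ref{as:acc} is at most
\begin{enumerate}
\item[(a)] $5H/2$, for Bayesian firms whose prior has entropy $H$;
\item[(b)] $9\log|\mathcal F'|+3\,\mathrm{pen}(f)+11$, if $f\in\mathcal F$ is fixed and $\hf_n$ minimizes $\sum_{t<n}(y_{\iota(t)}-h(x_{\iota(t)}))^2+\mathrm{pen}(h)$ over $h\in\mathcal F$. Here $\mathrm{pen}\ge0$, functions in $\mathcal F$ take values in $[-1/2,1/2]$, and $\mathcal F'\subseteq\mathcal F$ is a $1/N$-net in the supremum norm;
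\item[(c)] $D_d$, under Assumption~\ref{as:lin}.
\end{enumerate}
\end{lem}

\paragraph*{Proof.}
(a) For $t<n$, both $\hf_t$ and $w_t$ are determined by $\Hist_n$, and the posterior mean minimizes conditional squared error. Hence
\[
\Ex\int(\hf_n-f)^2dw_t\le\Ex\int(\hf_t-f)^2dw_t=\Ex(\hf_t-f)^2(x_{\iota(t)}).
\]
Given $\Hist_t$ and $x=x_{\iota(t)}$, the predictive law $\bar Q$ of the outcome has mean $\hf_t(x)$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1+1/4$. Let $Q_f$ be the law of the outcome given $f$ as well. The Donsker--Varadhan inequality gives $(\hf_t(x)-f(x))^2\le\frac52\mathrm{KL}(Q_f\|\bar Q)$. The expected divergence is the conditional mutual information between $f$ and the outcome. By the chain rule, these terms sum to at most $H$.

(b) Let $\xi_t(h)=z^2-2z\epsilon_t$, where $z=(h-f)(x_{\iota(t)})$ and $\epsilon_t$ is the error in round $t$. This is the excess squared loss of $h$. Averaging over the error gives $\Ex[e^{-\xi_t(h)/4}\mid\Hist_t,x_{\iota(t)}]\le e^{-z^2/8}\le1-z^2/9$. Thus
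\[
Z(h)=\sum_{t<n}\Big(\frac19\int(h-f)^2dw_t-\frac14\xi_t(h)\Big)
\]
satisfies $\Ex e^{Z(h)}\le1$, and so $\Ex\max_{h\in\mathcal F'}Z(h)\le\log|\mathcal F'|$. We have $\sum_{t<n}\xi_t(\hf_n)\le\mathrm{pen}(f)$. Moving from $\hf_n$ to the nearest net point changes $\sum_t\xi_t$ by at most $4$ in expectation, and the sum of the integrals by at most $2$. The bound follows.

(c) By Theorem 2 and Lemma 11 of \citet{abbasi}, the first statement below holds with probability at least $1-1/N$, and the second holds surely:
\begin{equation}\label{eq:ridge}
|\hf_n-f|\le W_n\ \text{ for all }n\le N,
\qquad\quad
\sum_{t\le N}W_t(x_{\iota(t)})^2\le D_d-1 .
\end{equation}
Truncation only reduces the error. Since $W_n\le W_t$ for $t\le n$, and $\Ex\int W_t^2dw_t=\Ex W_t(x_{\iota(t)})^2$, the claim follows. \qed

\subsection{Tools for the Upper Bounds}

A \emph{test pool} is an additional pool, independent of everything else. For its candidates, put
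\[
\Delta_i=\max_jf(x_j)-f(x_i),\qquad
e_{n,i}=|\hf_n(x_i)-f(x_i)|,\qquad
Y_n(\delta)=\max_i\Big(e_{n,i}-\frac{\Delta_i+\delta}{2}\Big)^+,
\]
and let $\hD_{n,i}=\max_j\hf_n(x_j)-\hf_n(x_i)$. The actual pool of round $n$ is independent of $(f,\Hist_n)$. Quantities with the single time index $n$ therefore have the same expectation for either pool.

\begin{lem}[Unavoidable Exploration]\label{lem:free}
Suppose Assumption~\ref{as:acc}. Under every mechanism and for $1/N\le\delta\le1$,
\[
\sum_{n\le N}\Ex\sum_i\min\{\delta,e_{n,i}\}\lesssim\ell\,\Psi_D(\delta).
\]
\end{lem}

\paragraph*{Proof.}
For $\kappa=\infty$, the left side is at most $KN\delta=K\Psi_D(\delta)$. Let $\kappa<\infty$. For any set $A$ of group-$g$ characteristics, the whole pool lies in $A$ with probability at least $p_0P_g(A)^\kappa$. Hence $w_t(A)\ge p_0P_g(A)^\kappa$ for every history and every $A$. Take the set $A$ on which $|\hf_n-f|>z$. Assumption~\ref{as:acc} gives $(n-1)z^2p_0\Ex[P_g(A)^\kappa]\le D$, so by Jensen's inequality
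\[
\Ex P_g(A)\le\Big(\frac{D}{p_0(n-1)z^2}\Big)^\alpha\qquad(n\ge2).
\]
Since $\sum_{j<N}j^{-\alpha}\le2N^{1-\alpha}$, we obtain $\sum_n\Ex\,\#\{i:e_{n,i}>z\}\lesssim\Psi_D(z)/z$ for $z\le1$. Integrate this over $[1/N,\delta]$, using that $\Psi_D$ is nondecreasing. The range $[0,1/N]$ contributes at most $K\le K\Psi_D(\delta)$. \qed

\begin{lem}[Regret Decomposition]\label{lem:dec}
For every hiring rule and every $\delta\ge0$,
\[
\Ex[\Reg]\le\sum_{n\le N}\Ex\Big[2\hD_{n,\iota(n)}+4Y_n(\delta)+2\sum_i\min\{\delta,e_{n,i}\}\Big].
\]
Under a subsidy mechanism, $\hD_{n,\iota(n)}\le s_{\iota(n)}$.
\end{lem}

\paragraph*{Proof.}
In the actual pool, let $i^*$ be the best candidate and $\iota=\iota(n)$. Then $\Delta_\iota\le\hD_{n,\iota}+e_{n,i^*}+e_{n,\iota}$. This gives $\Delta_\iota\le\hD_{n,\iota}+2\max_ie_{n,i}$. Substituting $e_{n,i}\le(\Delta_i+\delta)/2+Y_n(\delta)$ instead gives $\Delta_\iota\le2\hD_{n,\iota}+4Y_n(\delta)+2\delta$. Take the smaller bound. The last claim holds because the firm prefers $\iota$ to the candidate with the highest prediction. \qed

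\medskip
Round $t$ has \emph{coverage} $(\gamma,b_t)$, for a positive function $b_t$ determined by $\Hist_t$, if for every history and every function $h\ge0$,
\begin{equation}\label{eq:cover}
\Ex_{\mathrm{test}}\sum_i\frac{h(x_i)}{\hD_{t,i}+b_t(x_i)}\le\gamma\int h\,dw_t .
\end{equation}

\begin{lem}[Coverage Removes Large Errors]\label{lem:cover}
Suppose Assumption~\ref{as:acc}, and let $\gamma\ge1$ and $\delta,\rho\ge0$. Suppose that every round $t\le T$ has coverage $(\gamma,b_t)$, with $\Ex\sum_i\min\{1,(b_t(x_i)-\delta)^+\}\le\rho$. Then
\[
\sum_{n\le N}\Ex Y_n(\delta)\le2\rho N+12\gamma D\Big(1+\log N+\frac NT\Big).
\]
\end{lem}

\paragraph*{Proof.}
Write $Y_n=Y_n(\delta)$. Fix $t<n$ with $t\le T$, and let $j$ maximize $\hf_t$ in the test pool. Then
\[
\hD_{t,i}\le\Delta_i-\Delta_j+e_{t,i}+e_{t,j}\le\tfrac32\Delta_i+\delta+2Y_t .
\]
Put $z_i=\hD_{t,i}+b_t(x_i)$. The inequality of arithmetic and geometric means gives $e_{n,i}\le z_i/8+2e_{n,i}^2/z_i$. Combining these bounds with $e_{n,i}\le1$,
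\[
Y_n\le\frac{Y_t}4+\sum_i\min\{1,(b_t(x_i)-\delta)^+\}+2\sum_i\frac{e_{n,i}^2}{z_i}.
\]
The function $h=(\hf_n-f)^2$ is independent of the test pool, so \eqref{eq:cover} applies to it. Therefore
\begin{equation}\label{eq:rec}
\Ex Y_n\le\frac{\Ex Y_t}4+\rho+2\gamma\,\Ex\int(\hf_n-f)^2dw_t .
\end{equation}
Let $k=\min\{n,\lfloor T\rfloor+1\}$. We show by induction that $\Ex Y_n\le2\rho+12\gamma D/k$. This holds for $n=1$ because $Y_1\le1$. For $n\ge2$, average \eqref{eq:rec} over the integers $t\in[k/2,k-1]$, of which there are at least $k/3$. The induction hypothesis and Assumption~\ref{as:acc} give
\[
\Ex Y_n\le\frac14\Big(2\rho+\frac{24\gamma D}k\Big)+\rho+\frac{6\gamma D}k\le2\rho+\frac{12\gamma D}k .
\]
Sum over $n$. \qed

\subsection{Tools for the Lower Bounds}\label{ap:pop}

All lower bounds use the following populations. Fix a group $g^\circ$, with $\kappa_{g^\circ}=\kappa$ unless stated otherwise. It contains $L$ \emph{rare types}, each of mass $\mu$, where $u=L\mu\le1/(4K)$. It may also contain a \emph{key type} of mass at most $1/(4K)$. All other workers, in every group, are \emph{standard}: their expected and predicted skills are zero. In linear models, rare types have the unit vectors as features and standard workers have $\phi=0$. We generate the outcomes of each rare type from a sequence drawn in advance, whose $j$th entry is revealed at the type's $j$th hire.

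For a subset of group $g^\circ$ of mass $z<1$, the whole pool lies in that subset with probability at most $z^\kappa$, where $z^\infty=0$. A \emph{duel} for a rare type is a round with one candidate of that type and otherwise only standard candidates. Its probability is at least $p_0\mu(1-1/(2K))^{K-1}\ge p_0\mu/2$.

\begin{lem}[Statistical Lower Bound]\label{lem:floor}
For $1\le d\le N$, there is a $d$-dimensional linear skill model with standard normal errors and a prior of entropy at most $d$ in which every hiring rule has $\Ex[\Reg]\gtrsim\sqrt{dN}$.
\end{lem}

\paragraph*{Proof.}
This is Assouad's argument. Take $L=d$ and $u=1/(4K)$. Give the rare types independent expected skills $\pm\zeta$, with equal probabilities, where $\zeta=\frac14\sqrt{d/N}$. Each type is hired at most $NK\mu=N/(4d)$ times in expectation. Reversing its sign changes the law of the history by at most $2\zeta^2N/(4d)=1/32$ in relative entropy, and hence by at most $1/8$ in total variation. The current pool is independent of the history and the signs. Each duel is therefore decided wrongly with probability at least $7/16$, at cost $\zeta$. Thus $\Ex[\Reg]\ge\frac7{32}Np_0u\zeta$. \qed

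\begin{lem}[Neglected Types]\label{lem:neg}
Call a rare type \emph{good} if its expected skill is $\zeta>0$, and let $G$ be the expected number of good types. Let $c\in(0,1]$ and $n_1\ge1$. Suppose that in expectation at least $cG$ good types are hired fewer than $n_1$ times, and that $Np_0\mu\ge16n_1/c$. Then $\Ex[\Reg]\ge cGNp_0\mu\zeta/16$.
\end{lem}

\paragraph*{Proof.}
The number of duels for a type is binomial, independent of $f$, and has mean at least $Np_0\mu/2$. By Chebyshev's inequality, it is below $Np_0\mu/4$ with probability at most $8/(Np_0\mu)\le c/2$. Hence, in expectation, at least $cG/2$ good types each lose at least $Np_0\mu/4-n_1\ge Np_0\mu/8$ duels. Each such loss costs $\zeta$. \qed

\section{Proofs}

\subsection{Common Inequalities}\label{ap:common}

If $\sqrt{\Lambda D/T}\le\delta\le1$, then $\delta\ge N^{-1/2}$, and the definition of $\Lambda$ gives
\begin{equation}\label{eq:id}
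\Psi_D(\delta)=\frac{DN}{T\delta}\Big(\frac{T\delta^2}{\Lambda D}\Big)^{1-\alpha}\ge\frac{DN}{T\delta}\ge\frac{\Lambda D}{\delta}.
\end{equation}

In the lower bounds we have $D\le N$ and make the following reduction. If $\Lambda D/T>1$, increase $T$ until $\Lambda D/T=1$. This enlarges the set of mechanisms and leaves the claimed bound unchanged. Then let $\delta$ be $\min\{1,\dlin_D\}$ or $\min\{1,\dgen_D\}$, as appropriate. Now $\delta^2\ge\Lambda D/T$. Either equality holds, or $\delta$ is at most the budget term in \eqref{eq:deltas}. Put $v=D/(N\delta^2)$ and $\pi=v^\alpha$. Since $v\le T/(\Lambda N)$,
\begin{equation}\label{eq:pi}
\Lambda\pi\le1,\qquad\Psi_D(\delta)=N\pi\delta\le\sqrt{DN\pi/v},
\end{equation}
and $\Lambda\pi=1$ when $\delta^2=\Lambda D/T$.

\subsection{Proof of Theorem~\ref{thm:lf}}\label{ap:lf}

Under laissez-faire, $\hD_{n,\iota(n)}=0$, so the regret of round $n$ is at most $2\sum_ie_{n,i}$. Apply Lemma~\ref{lem:free} with $\delta=1$. \qed

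\subsection{Proof of Theorem~\ref{thm:hyb}}\label{ap:hyb}

Write $D=D_d$. Assumption~\ref{as:acc} holds by Lemma~\ref{lem:acc}(c), so Theorem~\ref{thm:lf} covers $\delta\ge1$. Let $\delta<1$. Every subsidy satisfies $s_i\le W_n(x_i)^2/\delta$. By \eqref{eq:ridge}, $\Sub\le D/\delta\le B$.

Suppose that the first statement of \eqref{eq:ridge} holds. Fix $t\le\min\{n,T\}$, and let $j$ be the candidate whom firm $t$ would hire from the test pool under the mechanism. Since $3W_t(x_i)-9\delta\le s_i\le3W_t(x_i)$, every $i$ satisfies
\[
f(x_i)+2W_t(x_i)-9\delta\le\hf_t(x_i)+s_i\le\hf_t(x_j)+s_j\le f(x_j)+4W_t(x_j).
\]
Hence
\[
e_{n,i}\le W_t(x_i)\le\frac{\Delta_i+9\delta}2+2W_t(x_j)\le\frac{\Delta_i+11\delta}2+\frac{W_t(x_j)^2}{\delta}.
\]
Allowing for the exceptional event, $\Ex Y_n(11\delta)\le1/N+\Ex W_t(x_{\iota(t)})^2/\delta$. Average over $t$ and use \eqref{eq:ridge} to obtain
\[
\Ex Y_n(11\delta)\le\frac1N+\frac{D}{\delta\min\{n,\lfloor T\rfloor\}} .
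\]
By \eqref{eq:id}, the sum over $n$ is $\lesssim\ell\,\Psi_D(\delta)$, and also $\Sub\le\Psi_D(\delta)$. Apply Lemma~\ref{lem:dec} with tolerance $11\delta$, and bound its last term by Lemma~\ref{lem:free} and $\min\{11\delta,e\}\le11\min\{\delta,e\}$. \qed

\subsection{Proof of Theorem~\ref{thm:linlow}}\label{ap:linlow}

Make the reduction of Appendix~\ref{ap:common} with $D=d$. Let $C$ be a sufficiently large multiple of $K/p_0$. If $\pi/v\le C$, Lemma~\ref{lem:floor} and \eqref{eq:pi} prove the theorem. Assume that $\pi/v>C$.

Let $c_1=\frac34\Phi(-4)$, where $\Phi$ is the standard normal distribution function, and let $M=36/c_1^2$. Use the populations of Appendix~\ref{ap:pop}, with no key type and
\[
L=d,\qquad u=\frac{\pi}{4K},\qquad n_0=\Big\lceil\frac M{\delta^2}\Big\rceil,\qquad\zeta=\frac1{2\sqrt{n_0}},\qquad\theta=(\zeta,\dots,\zeta).
\]
All rare types are good. Call a type \emph{unlucky} if its first $j$ outcomes sum to at most $-\sqrt{n_0}$ for every $j\in[n_0,2n_0)$. This happens if its first $n_0$ errors sum to at most $-4\sqrt{n_0}$ and all partial sums of the next $n_0$ errors are at most $2\sqrt{n_0}$. By Kolmogorov's inequality, its probability is at least $c_1$.

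After $j$ hires of a type, its ridge estimate is the sum of its outcomes divided by $j+1$. An unlucky type that reaches $2n_0$ hires must therefore be hired $n_0$ times at a predicted skill of at most $-\zeta$. Each such hire requires a subsidy of at least $\zeta$, or a pool of rare candidates only.

The expected number of rare hires with such a subsidy is at most $\min\{TKu,B/\zeta\}$. If $\delta^2=\Lambda d/T$, then $TKu\le T\pi=d/\delta^2$. Otherwise $B/\zeta\le2d\sqrt{n_0}/\delta$. In both cases, the number is at most $2dn_0/\sqrt M$. The expected number of rare-only pools is at most
\begin{equation}\label{eq:only}
Nu^\kappa\le Nv=d/\delta^2\le dn_0/M .
\end{equation}
So in expectation at most $3d/\sqrt M=c_1d/2$ unlucky types reach $2n_0$ hires, and at least $c_1d/2$ do not.

Finally, $Np_0\mu=p_0(\pi/v)/(4K\delta^2)\ge64n_0/c_1$ by the choice of $C$. Lemma~\ref{lem:neg}, with $c=c_1/2$ and $n_1=2n_0$, gives $\Ex[\Reg]\gtrsim Nu\zeta\gtrsim N\pi\delta$. \qed

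\subsection{Proof of Theorem~\ref{thm:vou}}\label{ap:vou}

Theorem~\ref{thm:lf} covers $\delta\ge1$. Let $\delta<1$. Since $\delta^2\ge\Lambda D/T$, we have $q\le p_0/K$.

\emph{Budget.} Let $A$ be the eligible part of group $g$ in round $t$. If $\kappa<\infty$, the unsubsidized hire lies in $A$ with probability at least $p_0P_g(A)^\kappa$. This probability equals $\int_Aa_t\,d\bar P\le qKP_g(A)$. Hence
\[
P_g(A)\le(Kq/p_0)^{\alpha/(1-\alpha)},
\]
which also holds when $\alpha=0$. The mean voucher is $q\delta\log(1+2/\delta)\le q\delta\ell$. Counting every voucher as if it were redeemed,
\[
\Ex[\Sub]\le T\,(Kq/p_0)^{1/(1-\alpha)}\,\delta\ell=\Lambda D/\delta\le B .
\]

\emph{Coverage.} Fix $t\le T$, the pool and a candidate $i$. With probability at least $(1-q)^{K-1}\ge1/3$, no other candidate has a positive voucher. On that event an eligible $i$ is hired whenever $s_i>\hD_{t,i}$, and an ineligible $i$ is hired whenever it would be without subsidies. Thus, for $h\ge0$,
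\begin{align*}
\int h\,dw_t&\ge\frac{q\delta}3\,\Ex_{\mathrm{test}}\sum_{i\text{ eligible}}\frac{h(x_i)}{\hD_{t,i}+\delta}+\frac13\int_{\{a_t\ge q\}}h\,a_t\,d\bar P\\
&\ge\frac{q\delta}3\,\Ex_{\mathrm{test}}\sum_i\frac{h(x_i)}{\hD_{t,i}+\delta}.
\end{align*}

\emph{Regret.} Lemma~\ref{lem:cover} applies with $b_t=\delta$, $\rho=0$ and $\gamma=3/(q\delta)$. By \eqref{eq:id},
\[
\frac{\gamma DN}{T}=\frac{3K}{p_0}\,\ell^{1-\alpha}\,\Psi_D(\delta),\qquad\Ex[\Sub]\le\Psi_D(\delta).
\]
Hence $\sum_n\Ex Y_n(\delta)\lesssim\ell^2\Psi_D(\delta)$. Lemmas~\ref{lem:free} and~\ref{lem:dec} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{ap:low}

Make the reduction of Appendix~\ref{ap:common}. Let $C$ be a sufficiently large multiple of $K/p_0^2$. If $\pi/v\le C\ell$, then \eqref{eq:pi} and Lemma~\ref{lem:floor}, with $d=\lfloor D\rfloor$, prove the theorem. Assume that $\pi/v>C\ell$.

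\emph{Step 1: the environment.} Put
\[
L=\Big\lfloor\frac{\Lambda D}{\ell}\Big\rfloor,\quad J=\frac L\Lambda,\quad\eta=\frac{p_0}{200K},\quad\mu=\frac{\eta\pi}J,\quad n_0=\Big\lceil\frac{10^8\ell^2}{\delta^2}\Big\rceil,\quad\zeta=\frac1{400\sqrt{n_0}} .
\]
Then $1\le D/(2\ell)\le J\le D/\ell$, and $u=\eta\Lambda\pi\le1/(4K)$ by \eqref{eq:pi}.

Each rare type is independently \emph{special} with probability $1/\Lambda$. A special type is good, with expected skill $\zeta$, or bad, with expected skill $-7\zeta$, with equal probabilities. Other rare types have expected skill $-\zeta$. All rare types have standard normal errors. The key type has mass $1/(100KT)$ and no error. Its skill is a one-to-one function of the set of special types, with values in $[1/4,1/2]$. The entropy of the prior is at most $(L/\Lambda)\log(2e\Lambda)\le J\ell\le D$. The expected number of good types is $J/2$.

Extend the sequence of pools beyond round $N$, and let $\sigma$ be the first round in which a key candidate applies. Then
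\[
\Pr[\sigma\le T]\le0.01,\qquad\Ex\sigma\le100KT/p_0 .
\]
If $T<\sigma\le N$, a key candidate is hired in round $\sigma$, and the special set becomes public.

\emph{Step 2: beliefs.} For a rare type, let $S_j$ be the sum of its first $j$ outcomes plus $j\zeta$. The type is \emph{untested} in a round if it has so far been hired $j<n_0$ times and $|S_j|\le20\sqrt{n_0}$. Relative to the non-special state, its outcomes have likelihood ratios
\[
\exp(2\zeta S_j-2\zeta^2j)\ \text{ for good},\qquad\exp(-6\zeta S_j-18\zeta^2j)\ \text{ for bad}.
\]
For an untested type, both lie in $[e^{-0.31},e^{0.3}]$. Any two of the three likelihoods are then within a factor $2$. Before a key outcome is observed, the posterior is a product over types. Afterwards, it is that product conditioned on the special set. We draw two conclusions about an untested type.
\begin{enumerate}
\item[(i)] Before round $\sigma$, it is good with posterior probability at most $1/\Lambda$.
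\item[(ii)] Conditional on its being special, its posterior mean is at most $(2\zeta-7\zeta)/3<-\zeta$. In particular, its predicted skill is always at most $-\zeta$.
\end{enumerate}

\emph{Step 3: few good types are tested.} Let $U$ count the rounds in which an untested good type is hired. Let $\mathcal G$ be the event that $\sigma>T$ and at most $200J$ types are special.

By (ii), hiring an untested type before round $\sigma$ requires a subsidy of at least $\zeta$ or a rare-only pool. The expected number of such hires is at most $\min\{T,B/\zeta\}+u^\kappa\Ex\sigma$. Either $T=\Lambda D/\delta^2$ or $B\le\Lambda D/\delta$, so the first term is at most $400\Lambda D\sqrt{n_0}/\delta$. The second vanishes for $\kappa=\infty$. For finite $\kappa$, we have $\Lambda^\kappa=\Lambda N/T$ and $\pi^\kappa=v$, so
\[
u^\kappa\Ex\sigma\le\eta\,\frac{\Lambda Nv}{T}\cdot\frac{100KT}{p_0}\le\frac{\Lambda D}{\delta^2}.
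\]
Given $\Hist_n$, the pool and the decision in round $n$ are independent of $f$. By (i), the expected contribution to $U$ before round $\sigma$ is thus at most $400D\sqrt{n_0}/\delta+D/\delta^2$.

On $\mathcal G$, round $\sigma$ contributes nothing, and later rounds have no subsidy. In those rounds, every non-special candidate has predicted skill at least $-\zeta$. By (ii), an untested good type is hired only if the whole pool is special. The expected contribution of these rounds on $\mathcal G$ is at most $N(200J\mu)^\kappa\le Nv=D/\delta^2$.

Using $D\le2\ell J$ and $1/\delta\le\sqrt{n_0}/(10^4\ell)$, we conclude that
\begin{equation}\label{eq:U}
\Ex[U\mathbf 1_{\mathcal G}]\le402D\sqrt{n_0}/\delta\le Jn_0/10 .
\end{equation}

\emph{Step 4: regret.} Call a type \emph{calm} if $|S_j|\le20\sqrt{n_0}$ for all $j\le n_0$ in its sequence of outcomes. Condition on a given type being good. Its drift over $n_0$ outcomes is $2\zeta n_0\le\sqrt{n_0}$, so by Kolmogorov's inequality it is calm with probability at least $0.99$. By Markov's inequality, more than $200J$ types are special with probability at most $(1+J)/(200J)\le0.01$. The time $\sigma$ is independent of $f$. Hence the expected number of calm good types, counted on $\mathcal G$, is at least $0.97J/2$.

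A calm good type that reaches $n_0$ hires contributes $n_0$ to $U$. By \eqref{eq:U}, in expectation at least $0.485J-0.1J\ge J/4$ good types are hired fewer than $n_0$ times. Moreover, $Np_0\mu\ge p_0\eta\ell(\pi/v)/\delta^2\ge32n_0$ by the choice of $C$. Lemma~\ref{lem:neg}, with $c=1/2$ and $n_1=n_0$, gives
\[
\Ex[\Reg]\gtrsim NJ\mu\zeta\gtrsim N\pi\delta/\ell=\Psi_D(\delta)/\ell .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:short}}\label{ap:short}

(a) Put $r=(D/N)^{1/m}$, so that $\Gamma=r^{1-m}$ and $\Gamma D=Nr$. Fix a round $t$ and its history. Write $F_i=F_t(x_i)$, which is uniform on $[0,1]$ because of the lottery numbers. Set $p_i=0$ when $i$ does not rank above its companions.

Given $x_i$, candidate $i$ ranks above its companions with probability $F_i^{m-1}$. Let $\hD_i^\circ$ be its predicted gap when the companions are removed from the pool. Given $x_i$, this gap is independent of the companions. It is at most $\hD_{t,i}$, with equality when $i$ ranks above them. With $b_t(x)=1/(\Gamma F_t(x)^{m-1})$, it follows that
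\[
\Ex[p_i\mid x_i]=\frac1{K\Gamma}\Ex\Big[\frac1{\hD_i^\circ+b_t(x_i)}\,\Big|\,x_i\Big]\ge\frac1{K\Gamma}\Ex\Big[\frac1{\hD_{t,i}+b_t(x_i)}\,\Big|\,x_i\Big].
\]
Candidate $i$ is hired with probability at least $p_i$, so round $t$ has coverage $(K\Gamma,b_t)$. Also,
\[
\Ex\sum_i\min\{1,b_t(x_i)\}\le K\int_0^1\min\{1,r/z\}\,dz=Kr\big(1+\log(1/r)\big).
\]
Lemma~\ref{lem:cover}, with $T=N$ and $\delta=0$, gives $\sum_n\Ex Y_n(0)\lesssim\ell Nr$. Finally, $p_i\hD_{t,i}\le1/(K\Gamma F_i^{m-1})$, and $p_i>0$ with conditional probability $F_i^{m-1}$. Hence
\[
\Ex\hD_{t,\iota(t)}=\sum_i\Ex[p_i\hD_{t,i}]\le1/\Gamma\le r .
\]
Lemma~\ref{lem:dec} with $\delta=0$ proves the claim.

(b), (c) Let $g^\circ$ be a smallest group. Use the construction of Appendix~\ref{ap:linlow} with $B=0$, $\delta=1$ and $v=d/N$. Take $\pi=v^{1/m}$ for (b) and $\pi=1$ for (c). If $\pi/v\le C$, then $N\pi\le\sqrt{CdN}$, and Lemma~\ref{lem:floor} suffices.

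Otherwise, note that a rare candidate with negative predicted skill is hired only when all finalists are rare. This is impossible in case (c). In case (b), it requires at least $m$ rare candidates in the pool, which has probability at most $(Ku)^m\le v$. The expected number of such rounds is thus at most $Nv$, as in \eqref{eq:only}. The rest of Appendix~\ref{ap:linlow} is unchanged and gives $\Ex[\Reg]\gtrsim N\pi$.

In these models, the features are unit vectors or zero. Truncated ridge regression is then penalized least squares over the cube $[-1/2,1/2]^d$, with penalty $\|\theta\|^2\le d/4$. By Lemma~\ref{lem:acc}(b), Assumption~\ref{as:acc} holds with $D=O(d\ell)$. \qed

\end{document}
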